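# Exchangeable survival processes with weakly continuous predictions are dense in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempsey and McCullagh showed that, apart from limiting cases, the harmonic process is the only Markov survival process with weakly continuous predictive distributions. We show that no such rigidity remains without the Markov assumption. Every exchangeable survival process coincides, as an infinite sequence and with probability at least $1-\epsilon$, with an exchangeable process whose predictions from uncensored data are weakly continuous uniformly in the sample size. The posterior of the new process concentrates around the empirical distribution for every data sequence. No regularity is required of the original process. We end with a sharp bound on the cost of continuity. Near a Markov survival process that is neither harmonic nor a limit of harmonic processes, and for a suitable fixed sample size and accuracy, the largest rounding error that can be tolerated is of exact order $\epsilon$.

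## 1 Introduction

### 1.1 Background

Survival times are recorded with rounding, so a prediction ought not to depend much on whether two failures are tied or merely close. Dempsey and McCullagh (2014a, 2017) express this requirement as weak continuity of the predictive distribution in the observed times. They show that it singles out the harmonic process among exchangeable processes whose risk set is a homogeneous Markov chain. The gamma and power processes are excluded. The harmonic process is studied further by Dempsey and McCullagh (2014b), and extended to several states by Dempsey (2018).

This paper asks how much of that characterization is due to continuity alone. The answer is that weakly continuous processes are dense among all exchangeable processes, in total variation on infinite sequences. Continuity therefore excludes no almost-sure behaviour of the ties, the block sizes or the number of blocks. The same is true if continuity is required uniformly in the sample size, and if posterior consistency is required at every distribution.

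The statement resembles Lusin's theorem, but does not follow directly from it. Lusin's theorem makes the $n$th predictive distribution continuous on a large compact set. Conditioning on that set generally destroys exchangeability, and a continuous extension need not be the prediction rule of any exchangeable process. It is the prior that must be changed, and each change affects every sample size.

Earlier work on continuity gives conditions under which a given model has it. See Zabell (1979) for general conditional distributions, and Dolera and Mainini (2019) for dominated models. In non-dominated models, Camerlenghi, Dolera, Favaro and Mainini (2022) take Lipschitz continuity of the posterior as a hypothesis, with applications to Dirichlet and normalized extended gamma priors. Closest in spirit is the work of Owhadi, Scovel and Sullivan (2015), in which a small change of prior moves the posterior at given data almost arbitrarily. Here a small change must control the posterior at all data sets simultaneously.

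The concentration obtained below is of the type proved by Diaconis and Freedman (1990) for multinomial models. It contrasts with the generic inconsistency found by Freedman (1965), and with the inconsistency of some neutral-to-the-right priors (Kim and Lee, 2001).

### 1.2 Priors and predictions

Let $(X,d)$ be a compact metric space of diameter at most one, carrying a non-atomic probability measure $\lambda$ of full support. For survival times, $X=[0,\infty]$, $d(s,t)=|e^{-s}-e^{-t}|$, and $\lambda$ is the unit exponential distribution. Observations are uncensored throughout.

A sample $x\in X^m$ has size $|x|=m$ and empirical distribution $e_x$. The space $X^m$ has the maximum metric, and $X^{\le n}$ is the disjoint union of $X^0,\dots,X^n$. The unit mass at a point $z$ of any space is written $\langle z\rangle$.

The set $\mathcal P$ of probability measures on $X$ is compact in the Wasserstein metric
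$$\|P-P'\|=\sup\{Pf-P'f:\ f\colon X\to[0,1]\text{ is 1-Lipschitz}\},$$
which metrizes weak convergence and is bounded by one. For survival functions $S,S'$ it equals $\int_0^\infty|S(t)-S'(t)|e^{-t}dt$. The measures carried by a finite set $F$ form the subset $\mathcal P(F)$.

A *prior* is a finite measure $\Pi$ on $\mathcal P$, not necessarily normalized, and $|\cdot|$ denotes the total variation norm. Its $m$-dimensional distribution is
$$M_m\Pi=\int P^m\,\Pi(dP).$$
The posterior probability given $x\in X^m$ is $\Pi_x$, and its mean $\pi(x)\in\mathcal P$ is the *predictive distribution*. Both are defined $M_m\Pi$-almost everywhere, and neither depends on the normalization. The prior is *weakly continuous* if $\pi$ has a version that is continuous on every $X^m$.

By de Finetti's theorem, probability priors correspond to exchangeable processes. If $|\Pi-\Pi'|<\epsilon$, the two infinite sequences can be coupled to be identical with probability at least $1-\epsilon$.

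## 2 Weakly continuous exchangeable processes

### 2.1 Approximation in total variation

**Theorem 2.1 (Density).** *For every probability prior $\Pi$ and $0<\epsilon<1$, there is a probability prior $\Pi^*$ with $|\Pi^*-\Pi|<\epsilon$ and the following properties.*

1. *Each $M_n\Pi^*$ has full support, and the posterior $\Pi^*_x$ and predictive distribution $\pi^*(x)$ have versions that are weakly continuous on all of $X^n$.*
2. *$M_1\Pi^*\ll M_1\Pi+\lambda$. In particular, no fixed atoms are introduced.*
3. *For $0<\delta<1$ there is a constant $C$, depending only on $X,\delta,\epsilon$, such that*
$$\Pi^*_x\{P:\|P-e_x\|>\delta\}\le Ce^{-n\delta^2/4}\qquad\text{for all }n\ge1,\ x\in X^n.$$
4. *For each $\delta>0$ there is $h>0$, independent of $n$, such that $\|\pi^*(x)-\pi^*(x')\|\le\delta$ whenever $x,x'\in X^n$ and $\|e_x-e_{x'}\|\le h$.*

Full support makes the continuous versions unique. Property 4 is a form of the robustness condition of Hampel (1971). It covers rounding every observation by at most $h$, and also altering a fraction $h$ of the observations arbitrarily.

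If uniformity in $n$ is not required, contamination is enough.

**Theorem 2.2 (Contamination).** *For every probability prior $\Pi$ and $0<\epsilon<1$, there is a probability prior $\Sigma$ such that $(1-\epsilon)\Pi+\epsilon\Sigma$ has properties 1 and 2.*

For example, there is a process with all four properties whose failure times, and hence whose entire partial ranking, agree with those of a given power process with probability $0.999$. Both proofs are completed in section 4.

### 2.2 Forecasts

The construction compares the predictive distribution with a continuous target, which need not come from any process.

**Definition 2.3.** A *forecast of depth $n$* is a continuous map $\varphi\colon X^{\le n}\to\mathcal P$, symmetric in the observations. For $\delta\ge0$, the *defect* of a prior is
$$D(\Pi;\varphi,\delta)=\sum_{m=0}^n\int\bigl(\|\pi(x)-\varphi(x)\|-\delta\bigr)_+\,M_m\Pi(dx).\tag{2.1}$$
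The prior *fits $\varphi$ within $\delta$* if the defect is zero.

The modulus of continuity of $\varphi$ is denoted by $\omega$. For fixed $x$, the map $\varphi(x,\cdot)$ is a forecast of depth $n-|x|$ with modulus at most $\omega$.

### 2.3 Thickness

A second notion is needed only for properties 3 and 4. For $j\ge1$, put
$$v_j(z,P)=\int\bigl(1/j-d(z,w)\bigr)_+\,P(dw).$$
This function is 1-Lipschitz in each argument, and is at most $P(B(z,1/j))$.

**Definition 2.4.** Let $\tau=(\tau_j)$ be a real sequence. A pair $(z,P)$ is *$\tau$-thick* if $v_j(z,P)\ge\tau_j$ for all $j$. A prior $\Pi$ is *$\tau$-thick* if almost every pair under $P(dz)\Pi(dP)$ is $\tau$-thick. It is *$\tau$-thick at $x$* if, in addition, each $(x_i,P)$ is $\tau$-thick for $\Pi$-almost every $P$.

Everything is $0$-thick. Moving $z$ and $P$ by a total distance $\theta$ replaces $\tau$ by $\tau-\theta$, the constant being subtracted from every term.

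**Lemma 2.5.** *Let $\varphi$ be a forecast of depth $n$.*

*(a) A mixture of priors that fit $\varphi$ within $\delta$ also fits within $\delta$.*

*(b) Let $Q$ be a Markov kernel on $X$ that moves points by at most $s$, and let $Q\Pi$ be the image of $\Pi$ under $P\mapsto PQ$. If $\Pi$ fits within $\delta$, then $Q\Pi$ fits within $\delta+s+\omega(s)$. If $\Pi$ is $\tau$-thick at $x$, then $Q\Pi$ is $(\tau-2s)$-thick at $x$.*

*(c) If $\Pi$ fits within $\delta$, then $\Pi_x$ fits $\varphi(x,\cdot)$ within $\delta$ for almost every $x$ of size at most $n$. If $\Pi$ is $\tau$-thick, then $\Pi_x$ is $\tau$-thick at $x$ for almost every $x$ of any size.*

*(d) Replacing $\Pi$ by $\Pi'$ changes each term of (2.1) by at most $2|\Pi-\Pi'|$.*

*Proof.* For (a), the predictive distribution of a mixture is a posterior average of those of its components, and balls in $\mathcal P$ are convex.

For (b), draw a sample $y$ from $P$, and apply $Q$ independently to its coordinates to obtain $y'$. The predictive distribution of $Q\Pi$ is $E(\pi(y)Q\mid y')$, and $\|\pi(y)Q-\varphi(y')\|\le s+\delta+\omega(s)$. The same coupling gives the thickness.

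Part (c) follows by conditioning in two stages.

For (d), comparison with $\Pi\wedge\Pi'$ reduces the claim to $\Pi'=\Pi+\Pi''$ with $\Pi''\ge0$. It may be assumed that $\delta\le1$. Let $g,g',g''$ be densities of the three $m$-dimensional distributions with respect to a common measure. Then $g'=g+g''$ and
$$g'(\pi'-\varphi)=g(\pi-\varphi)+g''(\pi''-\varphi).$$
The integrand $(\|g(\pi-\varphi)\|-\delta g)_+$ therefore changes by at most $2g''$. ∎

## 3 Continuous modification of a prior

The plan is to add prior mass that dominates wherever the predictions are far from a forecast. The added mass must itself fit the forecast at every sample it can produce, since otherwise it creates new errors. Its amount must also be bounded independently of the modulus of continuity, over which Lusin's theorem gives no control. The following class of forecasts allows both.

### 3.1 Guides

**Definition 3.1.** A *guide of depth $n$* on a finite set $F\subset X$ is a symmetric, weakly continuous family $(\Gamma_x:x\in X^{\le n})$ of non-zero finite measures on $\mathcal P(F)$ such that
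$$\Gamma_{x,y}(dP)=P(y)\,\Gamma_x(dP)\qquad(y\in F,\ |x|<n).\tag{3.1}$$
Its forecast $\varphi(x)$ is the mean of $\Gamma_x/|\Gamma_x|$, and its *ratio* is $\max_x|\Gamma_x|/\min_x|\Gamma_x|$. It is *$\tau$-thick* if every $\Gamma_x$ is $\tau$-thick at $x$.

Thus a guide obeys Bayes's rule for observations in $F$, and need not do so elsewhere.

Any symmetric, weakly continuous family $G_x$ of probability priors on $\mathcal P(F)$ can be adjusted to satisfy (3.1). For $y\in F$, choose continuous functions $u_y\colon X\to[0,1]$ with disjoint supports and $u_y(y)=1$. Put $u_*=1-\sum_yu_y$, and for $x\in X^m$ define
$$\Gamma_x(dP)=\sum_{S\subset\{1,\dots,m\}}\ \prod_{i\in S}u_*(x_i)\ \prod_{i\notin S}\Bigl(\sum_{y\in F}u_y(x_i)P(y)\Bigr)\,G_{x_S}(dP).\tag{3.2}$$
Appending $y\in F$ multiplies this measure by $P(y)$, as required. If no $x_i$ lies in the support of any $u_y$, then $\Gamma_x=G_x$.

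In general, $\Gamma_x$ is a convex combination of measures $P^j(y)G_{x_S}(dP)$ with $y\in F^j$ and $j=m-\#S$. Suppose that every $G_x$ gives probability at least $c>0$ to every sample from $F$ of size at most $n$. Then (3.2) is a guide of ratio at most $1/c$.

### 3.2 Priors on a finite set

Bayes's rule on $F$ is enough for the forecast to be approximately realized on any larger finite set. In the proof, a strictly convex exponent makes one term of a sum dominate the others, a device familiar from Viro's patchworking.

**Lemma 3.2.** *Given $n,\ell,\kappa$ and $\delta>0$, there is $p>0$ with the following property. Let $\Gamma$ be a $\tau$-thick guide on $F$ of depth $n$ and ratio at most $\kappa$, with forecast $\varphi$. Let $x\in X^{\le n}$, and let $Z\subset X\setminus F$ have at most $\ell$ points. Then some probability prior on $\mathcal P(F\cup Z)$ fits $\varphi(x,\cdot)$ within $\delta$, is $(\tau-\delta)$-thick at $x$, and gives probability at least $p$ to every sample from $Z$ of size at most $n-|x|$.*

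*Proof.* Choose $0<t<1$ such that
$$nt^2\le1,\qquad(1-nt^2)^n\ge\tfrac12,\qquad nt^2+2\kappa t(\ell+1)^n\le\delta.$$
Write $Z=\{z_i\}$, and let $a=(a_i)$ range over vectors of non-negative integers with sum $|a|\le n-|x|$. There are at most $(\ell+1)^n$ such vectors. Let $z^a$ be a sample containing $a_i$ copies of $z_i$. Put
$$\eta_i(a)=t^{2(n+1-a_i)}\mathbf 1\{a_i>0\},\qquad\eta(a)=\sum_i\eta_i(a)\le nt^2.$$
Let component $a$ be the image of $t^{a\cdot a}\,\Gamma_{x,z^a}$ under the map
$$P\mapsto(1-\eta(a))P+\sum_i\eta_i(a)\langle z_i\rangle.\tag{3.3}$$
The required prior is the normalized sum of the components.

Up to order, a sample from $F\cup Z$ of size at most $n-|x|$ has the form $(z^b,y)$ with $y\in F^j$. Let $g$ be the least mass of the guide, and put $E(b)=2(n+1)|b|-b\cdot b$. Component $a$ gives this sample mass at most
$$\kappa g\,t^{a\cdot a+2\sum_i(n+1-a_i)b_i}=\kappa g\,t^{E(b)+(a-b)\cdot(a-b)}.$$
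By (3.1), component $b$ gives it mass
$$t^{E(b)}(1-\eta(b))^j\,|\Gamma_{x,z^b,y}|\ge\tfrac12g\,t^{E(b)}.$$
Hence the components $a\ne b$ have total posterior probability at most $2\kappa t(\ell+1)^n$. Again by (3.1), the predictive distribution of component $b$ is the image of $\varphi(x,z^b,y)$ under (3.3), which is within $nt^2$ of $\varphi(x,z^b,y)$. This proves the fit.

The sum of the components has mass at most $\kappa g(\ell+1)^n$, so one may take
$$p=\frac{t^{2n(n+1)}}{2\kappa(\ell+1)^n}.$$
Finally, $\Gamma_{x,z^a}$ is $\tau$-thick at $(x,z^a)$. The map (3.3) adds atoms only at points of $z^a$, and moves $P$ by at most $\delta$. This proves the thickness. ∎

### 3.3 Correction of the defect

**Lemma 3.3.** *Given $n,\kappa$ and $\delta,\theta>0$, there is a constant $K$ with the following property. Let $\Gamma$ be a $\tau$-thick guide of depth $n$ and ratio at most $\kappa$, with forecast $\varphi$. If $D(\Pi;\varphi,\delta)<\beta$, there is a $(\tau-\theta)$-thick prior $R$ such that $|R|\le K\beta$, $M_1R\ll M_1\Pi+\lambda$, and $\Pi+R$ fits $\varphi$ within $3\delta$.*

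*Proof.* Take $p$ from Lemma 3.2 with $\ell=n$ and accuracy $\min(\delta,\theta/2)$. Choose $0<s\le\theta/4$ with $s+\omega(s)\le\delta$.

The sets $B_m=\{x\in X^m:\|\pi(x)-\varphi(x)\|>2\delta\}$ satisfy $\sum_{m\le n}M_m\Pi(B_m)<\beta/\delta$. Measurable rectangles form a semiring that generates the Borel sets. So each $B_m$ has a countable cover $\mathcal A_m$ by non-empty rectangles such that
$$\sum_{m\le n}\sum_{A\in\mathcal A_m}M_m\Pi(A)<\beta/\delta.$$
After subdivision, all sides have diameter less than $s/2$.

For $A=A_1\times\dots\times A_m\in\mathcal A_m$, choose distinct points $z_i\notin F$ with $A_i\subset B(z_i,s)$. This is possible because every ball is uncountable. Let $\Sigma^A$ be the prior of Lemma 3.2 for these points and the empty sample $x$.

For each $P$ with $P^m(A)>0$, let $Q$ be the kernel that sends $z_i$ to $P(\cdot\mid A_i)$, sends $y\in F$ to $\lambda(\cdot\mid B(y,s))$, and fixes all other points. Put $\Sigma^{A,P}=Q\Sigma^A$, which depends measurably on $P$. By Lemma 2.5(b), it fits $\varphi$ within $2\delta$ and is $(\tau-\theta)$-thick. Since $\Sigma^A$ gives probability at least $p$ to $(z_1,\dots,z_m)$,
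$$M_m\Sigma^{A,P}\ge p\,P^m(\cdot\mid A).\tag{3.4}$$
Define
$$R=\frac1{p\delta}\sum_{m\le n}\sum_{A\in\mathcal A_m}\int P^m(A)\,\Sigma^{A,P}\,\Pi(dP).$$
Then $|R|\le\beta/(p\delta^2)$, and the thickness and absolute continuity are inherited from the components. By Lemma 2.5(a), $R$ fits $\varphi$ within $2\delta$.

The predictive distribution of $\Pi+R$ is an average of those of $\Pi$ and $R$, with weight $w=dM_m\Pi/dM_m(\Pi+R)$ on the first. Outside $B_m$ its distance from $\varphi$ is at most $2\delta$. On $B_m$, inequality (3.4) gives $M_mR\ge\delta^{-1}M_m\Pi$. Thus $w\le\delta$ there, and the distance is at most $3\delta$. ∎

### 3.4 Successive refinement

The next lemma replaces a guide by a deeper and more accurate one. The order of the quantifiers matters: the ratio, and hence the constant $K$, is fixed before the defect is made small.

**Lemma 3.4.** *Suppose that $\Pi$ fits the forecast $\varphi$ of a guide $\Gamma$ of depth $n$ within $\delta>0$, and that $\Pi$, $\Gamma$ and $\langle\lambda\rangle$ are $\tau$-thick. Let $\delta',\theta>0$ and $k\ge1$. Then there are $\kappa'<\infty$ and a sequence $\tau'\ge\tau-\theta$ with $\tau'_k>0$ such that the following holds. For every $\beta>0$, some $\tau'$-thick guide of depth $n+1$ and ratio at most $\kappa'$ has a forecast $\varphi'$ satisfying*
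$$\|\varphi'-\varphi\|\le6\delta\ \text{ on }X^{\le n},\qquad D(\Pi;\varphi',\delta')<\beta.$$

The proof is given in Appendix A. Alternating refinement with correction produces a weakly continuous prior.

**Proposition 3.5.** *Suppose that $\Pi$ fits the forecast $\varphi$ of a guide of depth $n$ within $\delta>0$. For every $\epsilon>0$ there is a weakly continuous prior $\Pi^\infty$ such that $|\Pi^\infty-\Pi|<\epsilon$, $M_1\Pi^\infty\ll M_1\Pi+\lambda$, and $\|\pi^\infty-\varphi\|\le12\delta$ on $X^{\le n}$. It can be chosen to satisfy either one of the following conditions:*

*(A) $\Pi^\infty\ge\Pi$;*

*(B) $\Pi^\infty$ is $\tau$-thick for some strictly positive sequence $\tau$.*

*Proof.* Consider (B) first. Stage $k$ consists of a prior $\Pi^{(k)}$, a guide of depth $n+k$ with forecast $\varphi_k$, and a sequence $\tau^k$. The prior fits $\varphi_k$ within $\delta_k=2^{-k}\delta$. The prior, the guide and $\langle\lambda\rangle$ are all $\tau^k$-thick, and $\tau^k_k>0$ for $k\ge1$. Stage zero is given, with $\tau^0=0$.

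To construct stage $k$, put
$$\theta=2^{-k}\min(1,\tau^1_1,\dots,\tau^{k-1}_{k-1}).$$
Apply Lemma 3.4 to stage $k-1$, with accuracy $\delta'=\delta_k/3$ and loss of thickness $\theta/2$, to obtain $\kappa'$ and $\tau'$. Let $K$ be the constant of Lemma 3.3 for depth $n+k$, ratio $\kappa'$, accuracy $\delta'$ and loss $\min(\theta,\tau'_k)/2$. Put $\beta=2^{-k-2}\epsilon/K$, and take the corresponding guide from Lemma 3.4.

Each $v_k(\cdot,P)$ has a positive minimum on the support of $P$. Hence the closed sets
$$\mathcal C_c=\Bigl\{P:\int(c-v_k(z,P))_+\,P(dz)=0\Bigr\}$$
increase to $\mathcal P$ as $c\downarrow0$. Restrict $\Pi^{(k-1)}$ to $\mathcal C_c$, where $c>0$ is so small that the mass removed is less than $2^{-k-2}\epsilon$ and the defect stays below $\beta$. The latter is possible by Lemma 2.5(d). Add the correction from Lemma 3.3 to obtain $\Pi^{(k)}$.

The requirements of stage $k$ now hold with
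$$\tau^k_j=\tau^{k-1}_j-\theta\quad(j\ne k),\qquad\tau^k_k=\min\bigl(c,\ \tau'_k/2,\ \min_zv_k(z,\lambda)\bigr).$$

Since $|\Pi^{(k)}-\Pi^{(k-1)}|\le2^{-k-1}\epsilon$, the priors converge in total variation to a prior $\Pi^\infty$, and absolute continuity passes to the limit. Since $\|\varphi_k-\varphi_{k-1}\|\le6\delta_{k-1}$, the forecasts converge uniformly on each $X^m$ to a continuous map $\varphi_\infty$, with $\|\varphi_\infty-\varphi_k\|\le12\delta_k$.

At any fixed depth, $\Pi^{(k)}$ eventually fits $\varphi_\infty$ within $13\delta_k$, so $D(\Pi^{(k)};\varphi_\infty,0)\to0$. By Lemma 2.5(d), $\varphi_\infty$ is a version of $\pi^\infty$. The choice of $\theta$ gives $\tau^k_j\ge\tau^j_j/2$ for all $k\ge j$, so (B) holds with $\tau_j=\tau^j_j/2$.

For (A), omit the restriction to $\mathcal C_c$, and take $\theta=1$ and $\tau^k=0$ throughout. Mass is then only added. ∎

The proposition applies to every prior, because every prior fits the forecast of any guide of depth zero within $\delta=1$.

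## 4 Uniformity in the sample size

### 4.1 Continuity of the posterior

**Lemma 4.1.** *Let $\Pi$ be weakly continuous, with $\Pi(\{\lambda\})>0$. Then every $M_n\Pi$ has full support, and $\Pi_x$ has a weakly continuous version. If $\Pi$ is $\tau$-thick, this version is $\tau$-thick at $x$ for every $x$.*

*Proof.* Full support follows from $M_n\Pi\ge\Pi(\{\lambda\})\lambda^n$. For continuous $f_1,\dots,f_k$, the posterior mean of $\prod_iPf_i$ is almost everywhere equal to
$$\int\pi(x)(dy_1)f_1(y_1)\int\pi(x,y_1)(dy_2)f_2(y_2)\cdots\int\pi(x,y_1,\dots,y_{k-1})(dy_k)f_k(y_k),$$
which is continuous in $x$. By the Stone–Weierstrass theorem and full support, $x\mapsto\Pi_xg$ has a unique continuous version for every $g\in C(\mathcal P)$. These versions are linear, positive and normalized in $g$, so they define a probability measure at each $x$.

Finally, $\int(\tau_j-v_j(x_i,P))_+\,\Pi_x(dP)$ is continuous in $x$ and zero almost everywhere. It is therefore zero everywhere, and the same argument applies to $\iint(\tau_j-v_j(z,P))_+\,P(dz)\Pi_x(dP)$. ∎

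Given a probability prior $\Pi$, apply Proposition 3.5 to $\Pi+(\epsilon/8)\langle\lambda\rangle$, with $\epsilon/8$ in place of $\epsilon$. The atom at $\lambda$ survives. After normalization, the result is a probability prior $\tilde\Pi$ with $|\tilde\Pi-\Pi|<\epsilon/2$. By Lemma 4.1 and Proposition 3.5, it has properties 1 and 2.

Under condition (A), $\tilde\Pi\ge\Pi/(1+\epsilon/4)\ge(1-\epsilon)\Pi$. This proves Theorem 2.2.

### 4.2 Exponential tilting

Properties 3 and 4 are obtained by tilting $\tilde\Pi$ with small probability. Random exponential tilts go back to Leonard (1978) and Lenk (1988). Laplace coefficients are used because a translation changes their density by a bounded factor, as in Dwork, McSherry, Nissim and Smith (2006).

*Proof of Theorem 2.1.* Take $\tilde\Pi$ under condition (B). Let $f_1,f_2,\dots$ be uniformly dense in the compact set of 1-Lipschitz functions $X\to[0,1]$. Let $\xi_1,\xi_2,\dots$ be independent with density $e^{-|\xi|}/2$, and let $\mu_1$ be the distribution of
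$$W=\sum_k2^{-k}\xi_kf_k.$$
The Lipschitz constant $N(W)$ is at most $\sum2^{-k}|\xi_k|$, so
$$Ee^{N(W)}\le\prod_k(1-2^{-k})^{-1}<\infty.$$

Put $\mu=(1-\epsilon/4)\langle0\rangle+(\epsilon/4)\mu_1$. Define $\Pi^*$ as the distribution of
$$P^W(dz)=e^{W(z)}P(dz)/P(e^W),$$
where $P\sim\tilde\Pi$ and $W\sim\mu$ are independent. Then $|\Pi^*-\Pi|<\epsilon$. Full support and property 2 are inherited from $\tilde\Pi$.

*Continuity.* Given $x\in X^n$, the posterior of $(P,W)$ is proportional to $L\,\tilde\Pi_x(dP)\mu(dW)$, where
$$L=L(x,P,W)=\prod_{i=1}^n\frac{e^{W(x_i)}}{P(e^W)}>0.$$
For fixed $W$, both $L$ and $P^W$ are continuous in $(x,P)$. By Lemma 4.1, $P(B(x_i,1/n))\ge\tau_n$ for $\tilde\Pi_x$-almost every $P$. Therefore $L\le\tau_n^{-n}e^{N(W)}$, and dominated convergence gives property 1.

*Concentration.* Choose $k_0$ so that $f_1,\dots,f_{k_0}$ is a $\delta/4$-net, and fix $x$ and $P$. If $\|P^W-e_x\|>\delta$, then $W$ belongs to one of the sets
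$$V_k=\{W:e_xf_k-P^Wf_k>\delta/2\},\qquad k\le k_0.$$
Hoeffding's inequality states that $\log P^W(e^{uf_k})\le uP^Wf_k+u^2/8$. With $u=2\delta$, it gives
$$L(x,P,W+2\delta f_k)\ge e^{n\delta^2/2}L(x,P,W)\qquad(W\in V_k).\tag{4.1}$$
Translating $\xi_k$ by $2^{k+1}\delta$ changes its density by a factor of at most $\exp(2^{k+1}\delta)$. Consequently
$$\int_{V_k}L\,d\mu_1\le\exp(2^{k+1}\delta-n\delta^2/2)\int L\,d\mu_1.$$

It remains to treat the atom at $W=0$, where $L=1$. If $0\in V_k$, then (4.1) gives $L\ge e^{n\delta^2/4}$ whenever $\sup|W-2\delta f_k|\le\delta^2/8$. This event has $\mu_1$-probability $p_k>0$, independent of $x$ and $P$. Thus
$$1\le\frac4{\epsilon p_k}\,e^{-n\delta^2/4}\int L\,d\mu.$$
Summing both bounds over $k\le k_0$ and integrating with respect to $\tilde\Pi_x$ proves property 3.

*Uniformity.* By property 3, there is $n_0$ such that $\|\pi^*(x)-e_x\|\le\delta/3$ for all samples of size at least $n_0$. For these, $h=\delta/3$ suffices. For each of the finitely many smaller sizes, $\pi^*$ is continuous and symmetric on a compact space, and so is a uniformly continuous function of $e_x$. This proves property 4. ∎

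## 5 Tolerance to rounding

The tolerance $h$ in Theorem 2.1 depends on $\epsilon$. For Markov survival processes and a fixed sample size, its best possible order can be determined.

The following facts are from Dempsey and McCullagh (2014a, sections 2.3–2.7). Let $\zeta$ be the characteristic index of a Markov survival process, with $\zeta_0=0$ and time scaled so that $\zeta_1=1$. The differences $a_r=\zeta_{r+1}-\zeta_r$ are the moments of a probability measure on $[0,1]$. When $r+j$ particles are at risk, each specified set of $j$ fails together at rate $(-1)^{j-1}(\Delta^j\zeta)_r$, and the total rate is $\zeta_{r+j}$. The predictive survival function is
$$S(t)=e^{-H(t)}\prod_{i:\,t_i\le t}\frac{(\Delta^{d_i}\zeta)_{r_i+1}}{(\Delta^{d_i}\zeta)_{r_i}},\qquad H(t)=\int_0^ta_{R^\sharp(s)}\,ds.\tag{5.1}$$
Here $R^\sharp(s)$ is the number at risk, and at the distinct failure time $t_i$ there are $d_i$ failures and $r_i$ survivors.

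The harmonic process has $1/a_r=1+r/\rho$. Its two limits are the independent exponential process, with $a_r\equiv1$, and the process in which all particles fail together, with $a_1=0$. For every other process, all $a_r$ are positive and there is an $r\ge0$ with
$$1/a_r+1/a_{r+2}\ne2/a_{r+1}.\tag{5.2}$$

Let $\Pi$ be the prior of such a process, and fix $n=r+2$. Define $h_\delta(\epsilon)$ as the supremum of those $h\in[0,1]$ for which some weakly continuous probability prior $\Pi'$ with $|\Pi'-\Pi|\le\epsilon$ satisfies
$$\|\pi'(x)-\pi'(x')\|\le\delta\qquad\text{whenever }x,x'\in X^n,\ d(x,x')\le h.$$

**Theorem 5.1 (Cost of continuity).** *Under (5.2) there is $\delta_0>0$ such that, for each $0<\delta\le\delta_0$, there are positive constants $c,C$ with*
$$c\epsilon\le h_\delta(\epsilon)\le C\epsilon$$
*for all sufficiently small $\epsilon$.*

The proof is given in Appendix B. For the gamma process, $a_r$ is proportional to $\log(1+1/(\rho+r))$, whose reciprocal is not affine in $r$, so the theorem applies. Its discontinuity can be removed at arbitrarily small cost $\epsilon$, but a change of fixed size in the prediction then occurs over a distance of order $\epsilon$.

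## 6 Conclusion

The characterization of the harmonic process depends essentially on the Markov assumption. Among all exchangeable processes, those with uniformly continuous predictions and uniformly consistent posteriors are dense in total variation. What remains near a non-harmonic Markov survival process, apart from the two limiting cases, is a quantitative restriction: tolerance to rounding errors of size $h$ costs a change of order $h$ in the model.

The construction establishes existence only. It gives no convenient prediction formula, and it need not keep the marginal distributions exactly exponential.

## Appendix A: Proof of Lemma 3.4

Choose $0<s<1$ such that
$$s+\omega(s)\le\delta,\qquad4s\le\delta',\qquad7s\le\theta,\qquad3s\le1/k.$$
Let $F'$ be a finite $s$-net that avoids both $F$ and the atoms of $M_1\Pi$. Let $Q$ be a measurable nearest-point map to $F'$. It fixes $F'$, and $\lambda Q$ charges every point of $F'$.

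A probability prior on $\mathcal P(F')$ is now attached to each $x\in X^{\le n+1}$. Statements about fit refer to $\varphi(x,\cdot)$, and are made only for $|x|\le n$. A prior is called *$c$-positive* if it gives probability at least $c$ to every sample from $F'$ of size at most $n+1$.

*Step 1: a positive prior.* For $|x|\le n$, take $\Sigma_x$ and $p$ from Lemma 3.2 with $Z=F'$ and accuracy $s$. By Lemma 2.5(b), $Q\Sigma_x$ fits within $2\delta$. It gives probability at least $p$ to every sample from $F'$ of size at most $n-|x|$.

Let $H_x$ be the normalization of $Q\Sigma_x+ps\langle\lambda Q\rangle$. At these samples the second term has posterior weight at most $s$, so $H_x$ fits within $3\delta$. For $|x|=n+1$, put $H_x=\langle\lambda Q\rangle$. Every $H_x$ is $(\tau-3s)$-thick at $x$, and is $c_0$-positive for some $c_0>0$ independent of $x$.

*Step 2: the true posterior.* Call $x$ *regular* if the conclusions of Lemma 2.5(c) hold at $x$, and $\pi(x)$ is unchanged by permuting $x$. Almost every $x$ is regular. Put
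$$G^0_x=(1-s)Q\Pi_x+sH_x$$
for regular $x$, and $G^0_x=H_x$ otherwise. This prior fits within $3\delta$, is $(\tau-3s)$-thick at $x$, and is $2c$-positive with $c=sc_0/2$. For regular $x$, its mean is within $2s$ of $\pi(x)$.

*Step 3: a lower bound for the atoms.* Put $\eta=sc/(2n+4)$. Let $G^1_x$ be the image of $G^0_x$ under $P\mapsto(1-\eta)P+\eta U$, where $U$ is uniform on the set consisting of the atoms of $P$ and the points $Qx_i$.

For $y\in(F')^j$ with $j\le n+1$, and $0\le f\le1$, this map changes each of $P^j(y)$ and $P^j(y)Pf$ by at most $(n+2)\eta=sc/2$. Hence $G^1_x$ is $c$-positive, and its predictive distributions at these samples differ from those of $G^0_x$ by at most $s$. It therefore fits within $4\delta$. It is $(\tau-5s)$-thick at $x$, and for regular $x$ its mean is within $3s$ of $\pi(x)$. Under $G^1_x$, every $Qx_i$ is an atom of $P$, and every atom has mass at least $\eta/\#F'$.

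Nothing so far depends on $\beta$. Define
$$\kappa'=1/c,\qquad\tau'_j=\tau_j-\theta\ \ (j\ne k),\qquad\tau'_k=\max(\tau_k-\theta,\ s\eta/\#F').$$

*Step 4: continuity in $x$.* By Lusin's theorem, there are compact sets $L_m\subset X^m$ of regular points, on which $\pi$ is continuous, such that
$$\sum_{m\le n+1}M_m\Pi(X^m\setminus L_m)<\beta/2.$$
By exchangeability they can be taken symmetric.

About each point of $X^m$ choose an open ball of radius at most $s$, as follows. If the centre is outside $L_m$, the ball misses $L_m$. If the centre is in $L_m$, then on the part of $L_m$ in the ball, $\pi$ stays within $s$ of its value at the centre. Take a finite subcover with centres $x^l$ and a subordinate partition of unity $\chi_l$. Let $G_x$ be the average, over all permutations of $x$, of
$$\sum_l\chi_l(x)\,G^1_{x^l}.$$

The family $G_x$ is continuous, symmetric and $c$-positive. By Lemma 2.5(a), it fits within $4\delta+\omega(s)\le5\delta$. It is $(\tau-6s)$-thick at $x$, and on $L_m$ its mean is within $4s\le\delta'$ of $\pi(x)$. Under $G_x$, each $x_i$ lies within $2s$ of an atom of $P$.

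*Step 5: the guide.* Apply (3.2) on $F'$, with the functions $u_y$ supported in balls of radius at most $s$ about their points. Since $M_1\Pi(F')=0$, the balls can be taken so small that the samples having a coordinate in one of them have total measure less than $\beta/2$, summed over $m\le n+1$.

The resulting guide $\Gamma'$ has ratio at most $\kappa'$. At all other samples in $L_m$ it equals $G_x$, so $D(\Pi;\varphi',\delta')<\beta$.

Each $\Gamma'_x$ is a convex combination of measures $P^j(y)G_{x_S}(dP)$, where $(x_S,y)$ is, up to order, within $s$ of $x$. The normalized mean of such a measure is the predictive distribution of $G_{x_S}$ at $y$. For $|x|\le n$, this is within $5\delta$ of $\varphi(x_S,y)$, and hence within $6\delta$ of $\varphi(x)$. So $\|\varphi'-\varphi\|\le6\delta$.

The same representation shows that $\Gamma'_x$ is $(\tau-7s)$-thick at $x$, because the factor $P^j(y)$ forces the coordinates of $y$ to be atoms. Moreover, every atom has mass at least $\eta/\#F'$, and every $x_i$ is within $2s$ of an atom. At all these points,
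$$v_k\ge(1/k-2s)\,\eta/\#F'\ge s\eta/\#F'.$$
Thus $\Gamma'$ is $\tau'$-thick. ∎

## Appendix B: Proof of Theorem 5.1

*Upper bound.* If $a_r=a_{r+1}$, the moment representation gives $a_{r+1}=a_{r+2}$, contrary to (5.2). So $a_r>a_{r+1}$, and (5.2) is equivalent to
$$\frac{a_{r+1}-a_{r+2}}{a_r-a_{r+1}}\ne\frac{a_{r+2}}{a_r}.\tag{B.1}$$
For $w=(t_1,t_3,\dots,t_n)\in(1,2)\times(3,4)^r$ with distinct coordinates, and $0\le u\le1/2$, put
$$x(w,u)=(t_1,\ t_1+u,\ t_3,\dots,t_n).$$
For $5/2<t<3$, the product in (5.1) equals the left side of (B.1) when $u=0$, and the right side when $u>0$. In this range $H(t)\le3$, and its values for the two samples differ by at most $u$. Hence there are $\delta_0>0$ and $0<h_0\le1/2$ such that
$$\|\pi(x(w,0))-\pi(x(w,u))\|\ge2\delta_0\qquad(0<u\le h_0).$$

Let $\Pi'$ and $h$ be as in the definition of $h_\delta(\epsilon)$, with $\delta\le\delta_0$. Put $h'=\min(h,h_0)$ and $g=\|\pi-\pi'\|$. The triangle inequality gives
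$$g(x(w,0))+g(x(w,u))\ge\delta_0\qquad(0<u\le h').\tag{B.2}$$
Lemma 2.5(d), applied with $\pi'$ as the target and tolerance zero, gives $\int g\,dM_n\Pi\le2\epsilon$.

The failure rates $a_j$ and $a_r-a_{r+1}$ are positive. So the density of $M_n\Pi$ is bounded below by some $b>0$, both with respect to $dw$ on the tied samples and with respect to $dw\,du$ on the untied samples. Integrating (B.2) over $w$ and $0<u<h'$ gives
$$\delta_0h'\le(h'+1)\,2\epsilon/b\le4\epsilon/b.$$
For small $\epsilon$ this forces $h'<h_0$, and so $h\le4\epsilon/(b\delta_0)$.

*Lower bound.* Put $\alpha=\min(\delta,1)/432$. Fix a finite $\alpha$-net $F$ with nearest-point map $Q$. Let $h$ be smaller than $\alpha/n$, and smaller than half the least distance between points of $F$. The constants below do not depend on $h$.

Let $L\subset X^{\le n}$ consist of the samples from $(0,\infty)$ in which any two coordinates are either equal or at distance at least $h$. If $T_1\ne T_2$, their minimum $T$ is exponential with rate $\zeta_2>1$, and $d(T_1,T_2)=e^{-T}V$ with $V$ independent and uniform. Therefore
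$$\operatorname{pr}\{0<d(T_1,T_2)<h\}\le hEe^T=h\zeta_2/(\zeta_2-1),$$
and the complement of $L$ has measure $O(h)$ at each sample size.

Two samples $x,x'\in L$ of the same size with $d(x,x')<h/2$ have the same ties and the same order. The products in (5.1) then agree outside the union $I$ of the intervals between $x_i$ and $x'_i$. Also $|H(t)-H'(t)|\le\int_0^t\mathbf 1_I(s)\,ds$. Integration against $e^{-t}dt$ gives
$$\|\pi(x)-\pi(x')\|\le2\lambda(I)\le nh\le\alpha.$$

On each $X^m$, $m\le n$, products of tent functions give a partition of unity $\chi_l$ whose supports have diameter less than $h/2$, and for which
$$\sum_l|\chi_l(x)-\chi_l(x')|=O\bigl(d(x,x')/h\bigr).$$
Let $\pi_l$ be the value of $\pi$ at a point of $L$ in the support of $\chi_l$, or $\lambda$ if there is no such point. Let $\bar\pi(x)$ be the symmetrization of
$$\sum_l\chi_l(x)\bigl((1-\alpha)\pi_lQ+\alpha\lambda Q\bigr).$$
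Then $\|\bar\pi-\pi\|\le3\alpha$ on $L$.

Apply (3.2) with $G_x=\langle\bar\pi(x)\rangle$ and $u_y(z)=(1-d(z,y)/h)_+$. The masses of this guide lie between $(\alpha\min_y\lambda Q(y))^n$ and one, so its ratio is bounded independently of $h$. Its masses and mean measures are fixed polynomials in bounded functions with Lipschitz constants $O(1/h)$. Its forecast $\varphi$ thus has Lipschitz constant at most $C_1/h$.

Since $M_1\Pi=\lambda$, the samples that come within $h$ of $F$ have measure $O(h)$. Hence $D(\Pi;\varphi,3\alpha)=O(h)$. By Lemma 3.3, with $\tau=0$ and $\theta=1$, an added mass $O(h)$ gives a prior that fits $\varphi$ within $9\alpha$.

Proposition 3.5 and normalization now give a weakly continuous probability prior $\Pi'$ with $|\Pi'-\Pi|\le C_2h$ and $\|\pi'-\varphi\|\le108\alpha$ on $X^{\le n}$. It follows that
$$\|\pi'(x)-\pi'(x')\|\le\delta/2+C_1d(x,x')/h\qquad(x,x'\in X^n).$$
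Taking $h=\epsilon/C_2$ gives $h_\delta(\epsilon)\ge\delta\epsilon/(2C_1C_2)$ for all small $\epsilon$. ∎

## References

Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.

Dempsey, W. (2018). Exchangeable, Markov multi-state survival process. arXiv:1810.10598.

Dempsey, W. and McCullagh, P. (2014a). Weak continuity of predictive distribution for Markov survival processes. arXiv:1411.5715.

Dempsey, W. and McCullagh, P. (2014b). The pilgrim process. arXiv:1412.1490.

Dempsey, W. and McCullagh, P. (2017). Exchangeable Markov survival processes and weak continuity of predictive distributions. *Electron. J. Statist.* **11**.

Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* **18**.

Dolera, E. and Mainini, E. (2019). On uniform continuity of posterior distributions. arXiv:1909.10197.

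Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.

Freedman, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36**.

Hampel, F. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* **42**.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29**.

Lenk, P. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* **83**.

Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. B* **40**.

Owhadi, H., Scovel, C. and Sullivan, T. (2015). On the brittleness of Bayesian inference. *SIAM Review* **57**. arXiv:1308.6306.

Zabell, S. (1979). Continuous versions of regular conditional distributions. *Ann. Probab.* **7**.
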